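\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Causal Training of Physics-Informed Neural Networks\\ Converges for Well-Posed Nonlinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonlinear Partial Differential Equation (PDE), the loss of a Physics-Informed Neural Network (PINN) remains nonconvex at infinite width, and the spectrum of the Neural Tangent Kernel (NTK) changes during training. We prove that causal training, a widely used reweighting of the loss in time, nevertheless converges from random initialization to the true solution. Apart from regularity, we only assume that the PDE has a smooth solution at which its linearization is well posed. The result holds at any fixed depth, with finite width and finitely many collocation points, and gives polynomial complexity for both gradient descent and the Levenberg--Marquardt method. It covers quasilinear hyperbolic systems, dispersive and fully nonlinear parabolic equations, and the three-dimensional Euler and Navier--Stokes equations for as long as the solution is smooth. The causal weights are essential: for a quadratic reaction--diffusion system with a constant solution, every descent flow on the standard loss fails with high probability, at every width.
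\end{abstract}

\section{Introduction}

PINNs \cite{raissi} solve a PDE by training a neural network on its residual. When the PDE is nonlinear, the loss is nonconvex even as a function of the network's output, and overparameterization does not remove this difficulty. Bonfanti, Bruno and Cipriani \cite{bbc} showed that the NTK \cite{jacot} is then random at initialization and moves during training, even at infinite width. They left open whether its eigenvalues stay away from zero, and their convergence theorem for the Gauss--Newton flow assumes that the Jacobian keeps full rank. Behind both issues lies one question: \emph{for which nonlinear PDEs does training, started at random, find the solution?}

\paragraph{Related works.} For linear PDEs, the NTK analysis of \cite{wyp} has led to convergence of the training loss \cite{gao}, and to convergence towards the solution for first-order \cite{jsc} and second-order methods \cite{rss}. For nonlinear PDEs, error estimates such as \cite{drjm} presuppose that a small loss has been reached, while \cite{zl} proves convergence to critical points. The closest result is due to Sirignano, Spiliopoulos and Cohen \cite{ssc}. They obtain convergence to the solution, as width and training time tend to infinity, for semilinear elliptic equations whose nonlinearity is bounded and whose linearization is surjective at every state. In practice, hard time-dependent problems are treated with the causal training of Wang, Sankaran and Perdikaris \cite{wsp}, which is also used in the Navier--Stokes experiments of \cite{bbc}. We know of no earlier convergence proof for this method.

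\paragraph{Our contributions.} We prove that causal training converges globally, at polynomial cost, whenever the PDE has a smooth solution and the linearization \emph{at that solution} is well posed (Theorem \ref{thm:main} and Proposition \ref{prop:hadamard}). The order and type of the equation are arbitrary. We need no monotonicity, no smallness of the data or of the time interval, and no stability away from the solution. We also prove that the corresponding statement is false for descent flows on the standard loss (Theorem \ref{thm:fail}).

The central new fact is that causal weights make the tangential cone condition, normally a local property, hold on arbitrarily large balls (Theorem \ref{thm:cone}). This condition and the monotonicity arguments based on it come from inverse problems \cite{hns,hanke}. Two other ideas are close in spirit: Strang's theorem that linearized stability gives convergence of nonlinear difference schemes to smooth solutions \cite{strang}, and Klibanov's convexification of least-squares functionals by fixed Carleman weights \cite{klibanov}. Our estimates on the network adapt the Hessian bound of \cite{lzb} and the sampling argument of \cite{barron}.

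Section \ref{sec:pinn} fixes the setting, and Section \ref{sec:causal} compares standard and causal training. Section \ref{sec:conv} contains the convergence theorem, which Section \ref{sec:ex} applies to specific equations.

\section{Physics-Informed Neural Networks}\label{sec:pinn}

Let $\Omega=[0,T]\times D\subset\R^d$, with points $x=(\tau,y)$, and let $\Omega_\tau=[0,\tau]\times D$. The set $D$ is either the closure of a smooth bounded connected domain, or a torus. A torus is embedded through the cosines and sines of its angles, which imposes periodicity exactly, and derivatives along it are angular derivatives. We fix a closed cube $Q$ containing $\Omega$ in its interior. All $C^j$ norms are taken on $Q$.

The problem is posed on three \emph{pieces}: the initial slice $\{0\}\times D$, the interior $(0,T]\times D$, and the lateral boundary $(0,T]\times\partial D$, which is absent for a torus. On each piece we write it as
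\begin{equation}\label{eq:pde}
F[u](x):=\mathcal Lu(x)+R\big(x,\Psi u(x)\big)=0,\qquad u:Q\to\R^{d_{\rm out}}.
\end{equation}
Here $\mathcal L$ and $\Psi$ are vector-valued linear differential operators of order at most $k$, with smooth coefficients on $Q$. Both $\mathcal L$ and $R$ depend on the piece. The operator $\Psi$ does not, and it lists the derivatives that may enter nonlinearly. For the inviscid Burgers' equation, for instance, $\Psi u=(u,\partial_yu)$, with $F[u]=\partial_\tau u+u\,\partial_yu$ in the interior and $F[u]=u-u_0$ on the initial slice.

\begin{assumption}[on the PDE]\label{ass:pde}
The function $R(x,z)$ is smooth, each of its derivatives grows at most polynomially in $z$, uniformly in $x\in Q$, and on the initial slice it does not depend on $z$. Problem \eqref{eq:pde} has a solution $u_*$ that is smooth in a neighborhood of $\Omega$.
\end{assumption}

After multiplying by a cutoff equal to $1$ near $\Omega$, we take $u_*$ to be smooth and supported in the interior of $Q$. Let $F'[u]$ be the linearization of $F$ at $u$, and let $A=F'[u_*]$. Let $\mu$ be the sum of the uniform probability measures on the pieces, so that its mass is at most $3$, and set
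\[
\|f\|_\tau^2=\int_{\Omega_\tau}|f|^2\,d\mu .
\]
This quantity is continuous in $\tau\in[0,T]$ and always includes the initial slice.

\begin{assumption}[linearized stability]\label{ass:stab}
There are $\gamma\in(\frac12,1]$, $C_*\ge1$ and an integer $M\geq k+d+1$ such that, for all smooth $w$ and all $\tau\in[0,T]$,
\begin{equation}\label{eq:stab}
\sup_{\Omega_\tau}|\Psi w|\le C_*\,\|Aw\|_\tau^{\gamma}\,\|w\|_{C^M}^{1-\gamma}.
\end{equation}
\end{assumption}

\begin{remark}
Assumption \ref{ass:stab} concerns a single linear problem. Section \ref{sec:ex} shows that it follows from well-posedness in the sense of Hadamard, with any finite loss of derivatives.
\end{remark}

We use a fully-connected network with $L\ge1$ hidden layers of width $m$, activation $\sigma=\tanh$, and NTK scaling:
\begin{equation}\label{eq:net}
z^1=W^0x+b^0,\qquad z^{l+1}=\tfrac1{\sqrt m}W^l\sigma(z^l)+b^l\quad(1\le l\le L),\qquad u_\theta=z^{L+1}.
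\end{equation}
All parameters $\theta$ are trained. At initialization they are independent, with law $\mathcal N(0,s^2)$ for the entries of $W^0,b^0$ and $\mathcal N(0,1)$ for all others. The choice $L=s=1$ is the model analyzed in \cite{bbc}.

We write $r_\theta=F[u_\theta]$. Before training we draw $n$ independent uniform collocation points on each piece. The measure $\mu_n$ gives mass $1/n$ to each point, and $\|\cdot\|_{n,\tau}$ is defined like $\|\cdot\|_\tau$ with $\mu_n$ in place of $\mu$. We put $\|\cdot\|_n=\|\cdot\|_{n,T}$, so the standard training loss is $\frac12\|r_\theta\|_n^2$. We also allow $n=\infty$, meaning $\mu_n=\mu$.

\section{Causal Training for PINNs}\label{sec:causal}

Causal training \cite{wsp} discounts the residual at time $\tau$ according to the loss accumulated before $\tau$. Given the current function $u$ and a causality parameter $\eps>0$, the weights and the weighted norm are
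\begin{equation}\label{eq:weights}
\omega(\tau)=\exp\Big(-\eps\int_{\{\tau'<\tau\}}|F[u]|^2\,d\mu_n\Big),\qquad \|f\|_\omega^2=\int\omega\,|f|^2\,d\mu_n .
\end{equation}
At each iteration, the weights are recomputed and then held fixed while the optimizer takes one step on $\frac12\|r_\theta\|_\omega^2$. Standard training corresponds to $\eps=0$.

\subsection{The difference between standard and causal training}

We first show that our assumptions do not suffice for standard training. On the circle $\R/2\pi\mathbb Z$, with $T=1$ and a parameter $N\ge1$, consider
\begin{equation}\label{eq:counter}
\partial_\tau u_1=N\partial_y^2u_1,\qquad \partial_\tau u_2=\partial_y^2u_2+u_2^2+u_1(N-u_1),\qquad u(0,\cdot)=(N,0).
\end{equation}
The solution is the constant $(N,0)$, and the linearization is a system of two heat equations with a coupling of order zero. Both assumptions hold with $\Psi u=u$, by Proposition \ref{prop:hadamard}.

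\begin{theorem}\label{thm:fail}
Consider \eqref{eq:counter} and the network \eqref{eq:net} with $s=1$. There is a constant $C$, depending only on $L$, such that for every width the following holds with probability at least $1-CN^{-1/3}$. Along every continuous path $\theta(t)$ that starts at the initialization and does not increase $\|r_\theta\|_T$, the mean of the first component of $u_{\theta(t)}(0,\cdot)$ stays below $N/2$. In particular, $\|r_{\theta(t)}\|_T>N/2$ for all $t$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:fail}. The mean must travel from about $0$ to $N$. Halfway, the second equation forces a rapid blow-up, which a smooth function can avoid only by paying far more than the initial loss.
\end{proof}

The theorem applies to gradient flow and to the Gauss--Newton flow alike. The obstruction is a disconnected sublevel set in function space, so additional neurons cannot remove it. Causal weights do remove it.

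\begin{theorem}\label{thm:cone}
Under Assumptions \ref{ass:pde} and \ref{ass:stab}, there are constants $C,c$ with the following property. Let $G\ge1$ and $\eps\ge CG^c$. Let $u$ be smooth with $\|u-u_*\|_{C^M}\le G$, and suppose that
\begin{equation}\label{eq:quad}
\sup_\tau\big|\|F[u]\|_{n,\tau}^2-\|F[u]\|_\tau^2\big|\le\min\big\{\eps^{-1},\|F[u]\|_n^2\big\},
\end{equation}
which is automatic for $n=\infty$. Then, with the weights \eqref{eq:weights} of $u$,
\begin{equation}\label{eq:cone}
\big\|F[u]-F'[u](u-u_*)\big\|_\omega\le\tfrac1{50}\|F[u]\|_\omega .
\end{equation}
\end{theorem}
\begin{proof}
The details are in Appendix \ref{app:cone}. While the accumulated loss is small, a continuity argument in $\tau$ keeps $u$ close to $u_*$, and the quadratic remainder is negligible because $2\gamma>1$. At later times $u$ may be far from $u_*$, but the weights there are exponentially small.
\end{proof}

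Inequality \eqref{eq:cone} implies $\langle F[u],F'[u](u-u_*)\rangle_\omega\ge\frac{49}{50}\|F[u]\|_\omega^2$. Hence the weighted gradient is positively correlated with the error $u-u_*$ throughout the ball, however large $G$ is.

\section{Convergence results}\label{sec:conv}

To use Theorem \ref{thm:cone} in parameter space, we need a ball that contains the initialization and is centered at a good approximation of $u_*$. We call the first-layer scale $s$ \emph{admissible} for $\beta>0$ if $s=m^\beta$, or if $s=1$ and $u_*$ is real analytic in a neighborhood of $\Omega$.

\begin{proposition}\label{prop:net}
Fix $L$ and $M\geq k$. There is $c>0$ such that for every $\beta\in(0,1)$ there is $C>0$ with the following property. Let $s$ be admissible and $G=Cm^{c\beta}$. With probability at least $1-Cm^{-\beta}$, there is a closed ball $B\ni\theta(0)$, with center $\theta_*$ and radius at most $G$, such that for all $\theta,\theta'\in B$ and all $v$,
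\begin{gather}
\|u_\theta-u_*\|_{C^M}\le G,\qquad \|\partial_\theta u_\theta\,v\|_{C^M}\le G|v|,\label{eq:netA}\\
\|u_{\theta_*}-u_*\|_{C^k}\le \frac G{\sqrt m},\qquad \|u_{\theta'}-u_\theta-\partial_\theta u_\theta(\theta'-\theta)\|_{C^k}\le \frac G{\sqrt m}.\label{eq:netB}
\end{gather}
\end{proposition}
\begin{proof}
See Appendix \ref{app:net}.
\end{proof}

\subsection{First- and Second-Order Optimization Methods}

At the current iterate, let $r=r_\theta$ and $J=\partial_\theta r_\theta$, and let $J^*$ be the adjoint of $J$ for the inner product of $\|\cdot\|_\omega$. Causal gradient descent is
\begin{equation}\label{eq:gd}
\theta(t+1)=\theta(t)-\eta\,J^*r .
\end{equation}
The causal Levenberg--Marquardt (LM) method is
\begin{equation}\label{eq:lm}
\theta(t+1)=\theta(t)+v,\qquad v=-(J^*J+\lambda\,\mathrm{Id})^{-1}J^*r,
\end{equation}
where $\lambda>0$ is any damping for which $\frac13\|r\|_\omega\le\|r+Jv\|_\omega\le\frac23\|r\|_\omega$. This is a version of the rule in \cite{hanke}. The norm $\|r+Jv\|_\omega$ is nondecreasing in $\lambda$ and at most doubles when $\lambda$ does, so the damping can be found by doubling and halving. We can now state the main result.

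\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:pde} and \ref{ass:stab} hold, and fix $L\ge1$ and $\alpha\in(0,\frac14)$. Let $\beta>0$ be sufficiently small, let $s$ be admissible, and take
\[
\eps=m^\alpha,\qquad \delta=m^{-1/2+\alpha},\qquad n\ge m^2 .
\]
With probability $1-O(m^{-\beta})$ over the initialization and the collocation points, the following statements hold.
\begin{enumerate}
\item[(i)] Gradient descent \eqref{eq:gd} with $\eta=m^{-\alpha}$ reaches $\|r_\theta\|_n\le\delta$ within $m$ iterations.
\item[(ii)] The LM method \eqref{eq:lm} is well defined until it reaches $\|r_\theta\|_n\le\delta$, which takes at most $m^{2\alpha}$ iterations.
\item[(iii)] For either method, the first iterate with $\|r_\theta\|_n\le\delta$ satisfies
\[
\|r_\theta\|_T\le2\delta,\qquad \|A(u_\theta-u_*)\|_T\le4\delta,\qquad \sup_\Omega|\Psi(u_\theta-u_*)|\le m^{-\gamma/2+2\alpha}.
\]
\end{enumerate}
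\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:main}. The loss need not decrease along the iterations, but the distance $|\theta(t)-\theta_*|$ does. This keeps the iterates in $B$, where Theorem \ref{thm:cone} applies again.
\end{proof}

For small $\alpha$, part (iii) is convergence to the true solution on the whole domain. The width, the number of collocation points and the number of iterations are all polynomial in the inverse accuracy. For LM, the number of iterations is an arbitrarily small power of it. Table \ref{tab} compares the theorem with the closest earlier one.

\begin{remark}
The findings of \cite{bbc} are consistent with Theorem \ref{thm:main}. The network $u_\theta$ is almost affine in $\theta$, but the residual $r_\theta$ is not, and its NTK is random and moving. The proof uses neither a lower bound on the eigenvalues of this kernel nor the rank of $J$.
\end{remark}

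\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Reference \cite{ssc}} & \textbf{Theorem \ref{thm:main}}\\ \hline
Equation & Semilinear elliptic & Evolution system of any order\\ \hline
Nonlinearity & Bounded, first order & Polynomial growth, any order\\ \hline
Linearization & Surjective at every state & Stable at the solution\\ \hline
Hidden layers & One & Any fixed number\\ \hline
Loss & Standard, exact integral & Causal, finitely many points\\ \hline
Optimizer & Clipped gradient flow & Gradient descent or LM\\ \hline
Rate & None & Polynomial\\ \hline
\end{tabular}
\caption{Global convergence to the solution of a nonlinear PDE.}\label{tab}
\end{table}

\section{Applications}\label{sec:ex}

\subsection{Equations with a well-posed linearization}

\begin{proposition}\label{prop:hadamard}
Let Assumption \ref{ass:pde} hold. Suppose that the initial residual is $u-u_0$, and that $\Psi u$ consists of $u$ and derivatives of $u$ along $D$. Suppose also that there are $C,\ell$ such that, for all smooth $w$ and all $\tau$,
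\begin{equation}\label{eq:hadamard}
\|w\|_{L^2((0,\tau)\times D)}\le C\Big(\|w(0)\|_{H^\ell(D)}+\|Aw\|_{L^2(0,\tau;H^\ell(D))}+\|Aw\|_{L^2(0,\tau;H^\ell(\partial D))}\Big),
\end{equation}
where the last two terms contain the interior and the boundary part of $A$. Then Assumption \ref{ass:stab} holds for every $\gamma\in(\frac12,\frac23)$. Moreover, for $\beta$ small enough, the iterate in Theorem \ref{thm:main}(iii) satisfies $\|u_\theta-u_*\|_{L^2(\Omega)}\le m^{-1/2+2\alpha}$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:ex}.
\end{proof}

Estimate \eqref{eq:hadamard} is classical, with $\ell=0$, in the following cases.
\begin{itemize}
\item \emph{Hyperbolic systems.} On a torus, the linear energy estimate gives \eqref{eq:hadamard} for symmetrizable quasilinear systems. Examples are the inviscid Burgers' equation and the isentropic Euler equations of a polytropic gas, which are quadratic in the velocity and the sound speed. Any $T$ before the first singularity is allowed.
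\item \emph{Dispersive and dissipative equations.} On a torus, multiplying $Aw$ by $w$ and integrating by parts gives \eqref{eq:hadamard} for the Korteweg--de Vries, cubic Schr\"odinger, Kuramoto--Sivashinsky, Allen--Cahn and Cahn--Hilliard equations.
\item \emph{Fully nonlinear parabolic equations.} The same computation covers scalar equations $\partial_\tau u=f(x,u,\nabla u,\nabla^2u)$ on a torus that are degenerate parabolic along $u_*$. If they are uniformly parabolic along $u_*$, Dirichlet conditions are covered too: one tests $Aw$ against the solution of the backward adjoint problem with source $w$.
\item \emph{Stationary problems.} The variable $\tau$ may be a continuation parameter. Testing against the adjoint solution gives \eqref{eq:hadamard} for a smooth branch of solutions of second-order elliptic Dirichlet problems, known at $\tau=0$, along which the linearization is invertible. An example is the Monge--Amp\`ere equation with smooth data and positive right-hand side on a uniformly convex domain \cite{cns}.
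\end{itemize}

\subsection{Euler and Navier--Stokes equations}

Incompressible flows need a separate argument, because the pressure has no initial condition and the divergence constraint is only penalized. Let $u=(v,p)$ and $\nu\ge0$. We take the usual interior residual
\[
F[u]=\big(\partial_\tau v+v\cdot\nabla v-\nu\Delta v+\nabla p-f,\ \operatorname{div}v\big)
\]
and the initial residual $v-v_0$. If there is a boundary, with unit normal $\mathbf n$, its residual is $v-g$ for $\nu>0$ and $v\cdot\mathbf n$ for $\nu=0$.

\begin{proposition}\label{prop:ns}
In every dimension and for every $\nu\ge0$, each smooth solution $(v_*,p_*)$ satisfies Assumption \ref{ass:stab} with $\Psi u=(v,\nabla v)$ and any $\gamma\in(\frac12,\frac23)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:ex}.
\end{proof}

Causal training therefore recovers the velocity and its gradient uniformly, at any Reynolds number, on every closed time interval on which the flow is smooth.

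\subsection{Limitations}

The width from which Theorem \ref{thm:main} applies depends on $\alpha$, the dimension, the depth, the derivatives of $u_*$ and the constant $C_*$. The last of these grows exponentially with $T$ for chaotic dynamics, and we do not claim that the width is practical. The network stays close to its linearization in $\theta$, so feature learning plays no role. Shocks and other singular solutions are not covered. Finally, Theorem \ref{thm:fail} concerns continuous descent on the exact loss, and does not exclude that large discrete steps cross the barrier.

\section{Conclusion}

For smooth solutions of nonlinear evolution equations, well-posedness of the linearization is enough for a causally trained PINN to converge from random initialization. With descent on the standard loss it is not enough, at any width. The explanation does not lie in the spectrum of the NTK. Causal weights confine the optimizer to the times at which the linearization of the PDE is accurate, and every step then moves the parameters closer to those of an accurate solution.

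\appendix
\section*{Supplemental Material}
The appendices contain the proofs, in the order of the statements. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\odot$ for the entrywise product. Constants $C,c$ may change from line to line and never depend on $m$, $n$ or $\tau$.

\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}

By enlarging $C$ we may assume that $N$ is large. A bar denotes the mean over the circle. By \eqref{eq:mom} below, $u_{\theta(0)}$ and its derivatives have moments bounded uniformly in $m$. Hence $\E\|r_{\theta(0)}\|_T^2\le CN^2$. By Markov's inequality, with probability at least $1-CN^{-1/3}$ the initial network has $\|r_{\theta(0)}\|_T^2\le N^{7/3}$ and $\bar u_1(0)<N/2$. By continuity of the path, it suffices to show that no smooth $u$ satisfies
\[
\bar u_1(0)=N/2\qquad\text{and}\qquad\|F[u]\|_T^2\le N^{7/3}.
\]

Suppose that $u$ does, and let $f_1,f_2$ be its interior residuals. Put $\tau_0=N^{-1/3}/16$. By Cauchy--Schwarz, $\int_0^{\tau_0}|\bar f_i|\le N/4$ for $i=1,2$. Since $\bar u_1'=\bar f_1$, we have $\bar u_1\in[N/4,3N/4]$ on $[0,\tau_0]$.

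Let $V(\tau)$ be the variance of $u_1(\tau,\cdot)$ on the circle. The inequalities of Poincar\'e and Young give $V'\le-NV+\overline{f_1^2}$. Also $V(0)\le\overline{(u_1(0)-N)^2}$. Therefore $N\int_0^1V\le\|F[u]\|_T^2$, and so $\int_0^1V\le N^{4/3}$.

Let $b=N/4$. Averaging the second equation gives, on $[0,\tau_0]$,
\[
\bar u_2'=\overline{u_2^2}+\bar u_1(N-\bar u_1)-V+\bar f_2\ \ge\ \bar u_2^2+b^2-V-|\bar f_2| .
\]
Thus $\frac{d}{d\tau}\arctan(\bar u_2/b)\ge b-(V+|\bar f_2|)/b$. Integration over $[0,\tau_0]$ yields
\[
\pi\ge N^{2/3}/64-4N^{1/3}-1,
\]
which is false for large $N$. The last claim of the theorem follows from $\|F[u]\|_T\ge|\bar u_1(0)-N|$. \qed

\section{Proof of Theorem \ref{thm:cone}}\label{app:cone}

By Assumption \ref{ass:pde} and Taylor's formula, there is $\Gamma=CG^c\ge G$ with the following property. For all $u,u'$ within distance $G$ of $u_*$ in $C^M$, and on each piece,
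\begin{gather}
\big\||F[u]|^2\big\|_{C^{d+1}}\le\Gamma,\qquad |F'[u]h|\le\Gamma\|h\|_{C^k},\label{eq:F1}\\
\big|F[u']-F[u]-F'[u](u'-u)\big|\le\Gamma\min\big\{1,|\Psi(u'-u)|^2\big\}.\label{eq:F2}
\end{gather}
The left side of \eqref{eq:F2} vanishes on the initial slice. Define $\kappa\in(0,1)$ and $\eps_0$ by
\begin{equation}\label{eq:kappa}
1000\,\Gamma C_*^2G^2(2\kappa)^{2\gamma-1}=1,\qquad \eps_0=10^6\,\Gamma^2\kappa^{-4}.
\end{equation}
Then $\eps_0$ has the form $CG^c$, and we prove the theorem for $\eps\ge\eps_0$. Note that $\eps^{-1}\le\kappa^2/2$. We write $w=u-u_*$ and $r=F[u]$.

\begin{lemma}\label{lem:boot}
If $\|w\|_{C^M}\le G$ and $\|r\|_\tau\le\kappa$, then
\[
\|Aw\|_\tau\le2\|r\|_\tau\qquad\text{and}\qquad\Gamma\sup_{\Omega_\tau}|\Psi w|^2\le\tfrac1{500}\|r\|_\tau .
\]
\end{lemma}
\begin{proof}
Let $a(\tau')=\|Aw\|_{\tau'}$. Whenever $a(\tau')\le2\kappa$, \eqref{eq:stab} and \eqref{eq:kappa} give
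\begin{equation}\label{eq:boot}
\Gamma\sup_{\Omega_{\tau'}}|\Psi w|^2\le\Gamma C_*^2G^2a(\tau')^{2\gamma}\le a(\tau')/1000 .
\end{equation}
Since $|r-Aw|\le\Gamma|\Psi w|^2$ by \eqref{eq:F2}, and $\mu$ has mass at most $3$, this implies $\|r\|_{\tau'}\ge0.99\,a(\tau')$.

The function $a$ is continuous and $a(0)=\|r\|_0\le\kappa$. If it reached $2\kappa$ at some $\tau'\le\tau$, we would get $\|r\|_\tau\ge\|r\|_{\tau'}>\kappa$. Hence $a(\tau)<2\kappa$, so $a(\tau)\le2\|r\|_\tau$. The second claim now follows from \eqref{eq:boot}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cone}]
Let $\zeta=\min\{\eps^{-1},\|r\|_n^2\}$ and $E(\tau)=\|r\|_{n,\tau}^2$, with $E(0-)=0$. Since the exponential is evaluated at left limits of the nondecreasing function $E$,
\begin{equation}\label{eq:lower}
\|r\|_\omega^2=\int_{[0,T]}e^{-\eps E(\tau-)}\,dE(\tau)\ge\int_0^{E(T)}e^{-\eps\xi}\,d\xi\ge\frac\zeta2 .
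\end{equation}

Let $q=r-F'[u]w$. By \eqref{eq:F2} with $u'=u_*$, we have $|q|\le\Gamma\min\{1,|\Psi w|^2\}$, and $q=0$ on the initial slice. Let $\tau_*$ be the largest $\tau$ with $\|r\|_\tau\le\kappa$, or $0$ if there is none. We split $\|q\|_\omega^2$ at $\tau_*$.

\emph{Early times.} For all $\tau\le\tau_*$, Lemma \ref{lem:boot} and \eqref{eq:quad} give
\[
\|q\|_{n,\tau}^2\le\frac{3}{500^2}\|r\|_\tau^2\le10^{-4}\big(\|r\|_{n,\tau}^2+\zeta\big).
\]
This also holds if $\tau_*=0$, since the left side is then zero. The weight $\omega$ is nonincreasing and left-continuous, with $\omega(0)=1$. So for $\xi\in(0,1]$ the set $\{\omega\ge\xi\}$ is an interval $[0,\tau_\xi]$. By the layer-cake formula and \eqref{eq:lower},
\[
\int_{\Omega_{\tau_*}}\omega|q|^2d\mu_n=\int_0^1\|q\|_{n,\min(\tau_\xi,\tau_*)}^2\,d\xi\le10^{-4}\big(\|r\|_\omega^2+\zeta\big)\le3\cdot10^{-4}\|r\|_\omega^2 .
\]

\emph{Late times.} If $\tau_*<T$, then $\|r\|_{\tau_*}\ge\kappa$. By \eqref{eq:quad}, $E(\tau_*)\ge\kappa^2/2\ge\eps^{-1}$. Hence $\zeta=\eps^{-1}$, and $\omega\le e^{-\eps\kappa^2/2}\le8\eps^{-2}\kappa^{-4}$ after $\tau_*$. Therefore
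\[
\int_{\{\tau>\tau_*\}}\omega|q|^2d\mu_n\le\frac{24\,\Gamma^2}{\eps\kappa^4}\,\zeta\le10^{-4}\|r\|_\omega^2 .
\]
Adding the two bounds gives $\|q\|_\omega^2\le4\cdot10^{-4}\|r\|_\omega^2$, which is \eqref{eq:cone}.
\end{proof}

\section{Proof of Proposition \ref{prop:net}}\label{app:net}

We may assume that $m$ is large. Let $P=m^\beta$, so $1\le s\le P$. We write $X\lesssim Y$ for $X\le CP^cY$, where $C$ may depend on $\beta$ but $c$ may not. We say that an event is \emph{likely} if its probability is at least $1-C/P$. By Markov's inequality, if $X\ge0$ and $\E X\lesssim Y$, then $X\lesssim Y$ is likely. We intersect only a bounded number of likely events.

The output coordinates can be treated one at a time, so we take $d_{\rm out}=1$. Put $a=(W^L)^T$, $\phi^0=x$ and $\phi^l=m^{-1/2}\sigma(z^l)$ for $l\geq 1$. Then $u_\theta=a\cdot\phi^L+b^L$. Let $Q'$ be a cube containing $Q$ in its interior.

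At initialization, for each $p\geq 2$ and each multi-index $\iota\ne0$, uniformly in $x\in Q'$,
\begin{equation}\label{eq:mom}
\|z_i^l(x)\|_{L^p(\mathbb P)}\le Cs,\qquad\|\partial^\iota z_i^l(x)\|_{L^p(\mathbb P)}+\|\partial^\iota\sigma(z_i^l(x))\|_{L^p(\mathbb P)}\le Cs^{|\iota|},
\end{equation}
with $C$ depending on $p$ and $\iota$. Indeed, the bounds on $z^1$ are clear. The chain rule and H\"older's inequality carry them from $z^l$ to $\sigma(z^l)$. Given the earlier layers, $\partial^\iota z_i^{l+1}$ is a centered Gaussian of variance $|\partial^\iota\phi^l|^2$, and $z_i^{l+1}$ is one of variance at most $2$. This closes the induction.

The embedding $H^{j+d}\subset C^j$ now gives $\E\|z_i^l\|_{C^j}^p\le Cs^{p(j+d)}$. Taking $p\ge1+1/\beta$ and a union bound over $i$, we find that
\begin{equation}\label{eq:init}
\max_{i,l}\|z_i^l\|_{C^{M+d}}\lesssim1,\qquad \max_{1\le l\le L}\|W^l\|\le3\sqrt m
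\end{equation}
is likely. The second bound is the standard one for Gaussian matrices.

\begin{lemma}\label{lem:lin}
On a likely event, the following holds on every ball of radius $\lesssim1$ around $\theta(0)$, for all unit vectors $v,v'$:
\[
\|u_\theta\|_{C^M}\lesssim1,\qquad\|\partial_\theta u_\theta\,v\|_{C^M}\lesssim1,\qquad\|\partial_\theta^2u_\theta[v,v']\|_{C^M}\lesssim m^{-1/2}.
\]
\end{lemma}
\begin{proof}
For a vector-valued function $f$ and $p\in\{2,\infty\}$, let $[f]_p$ be the supremum over $Q$ of the $\ell^p$ norms of its $x$-derivatives up to order $M$. By Leibniz' rule, $[f\odot g]_p\le C[f]_\infty[g]_p$. Define the backpropagated vectors
\[
h^{L+1}=1,\qquad g^l=m^{-1/2}(W^l)^Th^{l+1},\qquad h^l=\sigma'(z^l)\odot g^l\qquad(1\le l\le L).
\]
At initialization $\sqrt m\,g^l=U^l(x)a$, where the matrix $U^l$ is independent of $a$. By the bounds \eqref{eq:init} for the hidden layers, its derivatives up to order $M+d$ have operator norm $\lesssim1$. Given the hidden layers, the corresponding derivatives of each coordinate of $\sqrt m\,g^l$ are thus centered Gaussians of variance $\lesssim1$. The argument used for \eqref{eq:init} shows that $[g^l]_\infty\lesssim m^{-1/2}$ is likely.

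Let a dot denote the derivative in a unit direction of parameter space. On the ball we have $\|W^l\|\lesssim\sqrt m$ for $l\ge1$, and $[\dot z^1]_2\lesssim1$. Suppose that $[\dot z^l]_2\lesssim1$ on the ball. Integration from $\theta(0)$ gives $[z^l]_\infty\lesssim1$. Hence
\[
[\phi^l]_2\lesssim1,\qquad[\dot\phi^l]_2\lesssim m^{-1/2},\qquad[\dot z^{l+1}]_2=[\dot W^l\phi^l+W^l\dot\phi^l+\dot b^l]_2\lesssim1 .
\]
By induction up to the output layer, the first two claims follow.

Next we show by downward induction that $[h^l]_2\lesssim1$ and $[\dot h^l]_2\lesssim m^{-1/2}$ on the ball. This is clear for $l=L+1$. If it holds for $l+1$, then $[\dot g^l]_2\lesssim m^{-1/2}$, and integration from $\theta(0)$ gives $[g^l]_\infty\lesssim m^{-1/2}$. Hence $[h^l]_2\lesssim1$ and
\[
[\dot h^l]_2=\big[\sigma''(z^l)\odot\dot z^l\odot g^l+\sigma'(z^l)\odot\dot g^l\big]_2\lesssim m^{-1/2}.
\]
The gradient of $u_\theta$ consists of the blocks $\partial_{b^l}u_\theta=h^{l+1}$ and $\partial_{W^l}u_\theta=h^{l+1}(\phi^l)^T$. The dotted blocks and their $x$-derivatives therefore have Frobenius norm $\lesssim m^{-1/2}$, which is the third claim.
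\end{proof}

\begin{lemma}\label{lem:rep}
Let $f(x)=\int\hat f(\xi)e^{i\xi\cdot x}d\xi$ be real and supported in $Q$. Suppose that either $s=P$ and each $C^j$ norm of $f$ is bounded uniformly in $m$, or $s=1$ and $|\hat f(\xi)|\le Ce^{-c|\xi|^{9/10}}$. Then there is a function $\psi$ with $\sup|\psi|\lesssim1$ such that, for $(w,b)\sim\mathcal N(0,s^2\mathrm{Id}_{d+1})$,
\[
\big\|\E[\psi(w,b)\,\sigma(w\cdot x+b)]-f\big\|_{C^k}\le Cm^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $\varpi,S\ge1$ be parameters, and let $R_0=\max_Q|x|$ and $S'=(R_0+1)S$. Consider the entire functions
\[
\chi(z)=\sqrt{\varpi/\pi}\int_{-S'}^{S'}e^{-\varpi(z-t)^2}dt,\qquad \Theta(z)=e^{i\varpi z}\chi(z).
\]
For real $y$, integrate $\Theta(z)\coth(z-y)$ around the strip $|\operatorname{Im}z|\le\pi/2$. The only pole is $z=y$, and $\coth(t\pm i\pi/2)=\tanh t$. This gives
\[
\Theta(y)=\int_\R h(b)\,\sigma(y+b)\,db,\qquad h(b)=\frac{\Theta(-b+i\pi/2)-\Theta(-b-i\pi/2)}{2\pi i}.
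\]
The Gaussian tail bound shows that $|h(b)|\le e^{C\varpi}\chi(b)\le\exp\big(C\varpi-\varpi(|b|-S')_+^2\big)$.

Let $p_s$ be the density of $(w,b)$, and define
\[
\psi(w,b)=\mathbf 1_{|w|\le S}\operatorname{Re}\big[\varpi^d\hat f(\varpi w)h(b)\big]/p_s(w,b).
\]
Since $b^2/2\le(|b|-S')_+^2+S'^2$ and $\varpi\ge s^{-2}$,
\[
\sup|\psi|\le C\varpi^ds^{d+1}\exp\big(C\varpi+CS^2/s^2\big).
\]
Moreover,
\[
\E[\psi\,\sigma(w\cdot x+b)]=\operatorname{Re}\int_{|\xi|\le\varpi S}\hat f(\xi)e^{i\xi\cdot x}\chi(\xi\cdot x/\varpi)\,d\xi .
\]
For $|y|\le R_0S$ we have $|(1-\chi)^{(j)}(y)|\le C_j\varpi^{j/2}e^{-\varpi S^2/2}$. So the error in $C^k$ is at most
\[
Ce^{-\varpi S^2/2}+C\int_{|\xi|>\varpi S}(1+|\xi|)^k|\hat f(\xi)|\,d\xi .
\]
In the first case take $\varpi=1$ and $S=P$. In the second take $\varpi=(\log m)^{5/6}$ and $S=(\log m)^{1/3}$, so that $(\varpi S)^{9/10}=(\log m)^{21/20}$ and $\varpi S^2=(\log m)^{3/2}$. In both cases $\sup|\psi|\lesssim1$, and the error decays faster than every power of $m$.
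\end{proof}

\begin{lemma}\label{lem:approx}
It is likely that some $a^L\in\R^m$ satisfies $|a^L|\lesssim1$ and $\|a^L\cdot\phi^L-u_*\|_{C^k}\lesssim m^{-1/2}$, where $\phi^L$ is taken at initialization.
\end{lemma}
\begin{proof}
With $Z\sim\mathcal N(0,1)$, let $V(v)=1+\E\sigma(\sqrt vZ)^2$ and $Y(v)=\E\sigma'(\sqrt vZ)>0$. Both are analytic for $v>0$, being integrals of bounded functions against the Gaussian density of variance $v$. Define
\[
v_1(x)=s^2(1+|x|^2),\qquad v_{l+1}=V(v_l),\qquad e_l=\prod_{j=2}^lY(v_j),\qquad e_1=1 .
\]
The function $v_2-1$ is the integral of $\sigma(s\,\cdot)^2$ against the Gaussian density of variance $1+|x|^2$. Its derivatives on $Q$ are therefore bounded uniformly in $s$. Since $v_l\in[1,2]$ for $l\ge2$, the functions $e_l$ and $1/e_l$ are analytic, with derivatives bounded uniformly in $s$.

Hence $f=u_*/e_L$ satisfies the hypothesis of Lemma \ref{lem:rep}. In the analytic case, we choose the cutoff of Section \ref{sec:pinn} in the Gevrey class of order $10/9$ and supported where $u_*$ is analytic. Then $f$ is a compactly supported function of that class, which gives the required decay of $\hat f$.

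Let $W_i^l$ be the $i$-th row of $W^l$, and put
\[
a_i^1=m^{-1/2}\psi(W_i^0,b_i^0),\qquad a_i^{l+1}=m^{-1/2}W_i^l\cdot a^l .
\]
We claim that the following is likely for each $l\le L$:
\begin{equation}\label{eq:ind}
|a^l|\lesssim1,\qquad\|a^l\cdot\phi^l-e_lf\|_{C^k}+\big\|1+|\phi^l|^2-v_{l+1}\big\|_{C^k}\lesssim m^{-1/2}.
\end{equation}
We use the following consequence of the variance formula in $H^{k+d}(Q)\subset C^k$. An average of $m$ i.i.d.\ functions with second moment $\lesssim1$ in $H^{k+d}$ is likely to be at distance $\lesssim m^{-1/2}$ from its mean in $C^k$. Together with \eqref{eq:mom} and Lemma \ref{lem:rep}, this proves \eqref{eq:ind} for $l=1$.

Now condition on the first $l$ layers, assuming \eqref{eq:init} and \eqref{eq:ind} for them. Then $\E|a^{l+1}|^2=|a^l|^2$. The functions
\[
a^{l+1}\cdot\phi^{l+1}=\frac1m\sum_i(W_i^l\cdot a^l)\,\sigma(W_i^l\cdot\phi^l+b_i^l)\qquad\text{and}\qquad1+|\phi^{l+1}|^2
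\]
are averages of the kind above. By Gaussian integration by parts, the first has mean $(a^l\cdot\phi^l)\,Y(1+|\phi^l|^2)$. The second has mean $V(1+|\phi^l|^2)$. As $V$ and $Y$ are smooth on $[1,2]$, these means are at distance $\lesssim m^{-1/2}$ in $C^k$ from $e_{l+1}f$ and $v_{l+2}$. This proves \eqref{eq:ind}, and the case $l=L$ is the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:net}]
It remains to cancel the random initial output. Let $\chi_0$ be a smooth cutoff equal to $1$ on $Q$ and supported in the interior of $Q'$. Consider the vectors $a'\in\R^m$ for which all Fourier coefficients of $\chi_0\,a'\cdot\phi^L$ on $Q'$ with index $|\xi|\le P^2$ vanish. They form a subspace of codimension at most $CP^{2d}$, which is independent of $a$. Let $\Pi$ be the orthogonal projection onto it. Then $\E|a-\Pi a|^2\lesssim1$.

Let $j=k+d+j'$. By the Sobolev embedding, the absence of low frequencies, and \eqref{eq:mom},
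\[
\E\|\Pi a\cdot\phi^L\|_{C^k}^2\le CP^{-4j'}\E\|\chi_0\,\Pi a\cdot\phi^L\|_{H^j(Q')}^2\le CP^{-4j'}\sum_i\E\|\chi_0\phi_i^L\|_{H^j(Q')}^2\le CP^{2(k+d)-2j'}.
\]
The middle inequality holds because composing with $\Pi$ does not increase a Hilbert--Schmidt norm. For $j'$ large in terms of $\beta$, the right side is at most $C/m$.

Let $\theta_*$ have the hidden layers of $\theta(0)$, output weights $\Pi a+a^L$, and output bias $0$. Then it is likely that $|\theta_*-\theta(0)|\lesssim1$ and $\|u_{\theta_*}-u_*\|_{C^k}\lesssim m^{-1/2}$. Let $B$ have center $\theta_*$ and radius $|\theta_*-\theta(0)|$. It lies in the ball of twice that radius around $\theta(0)$. Lemma \ref{lem:lin} and Taylor's formula give the remaining bounds.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first control the quadrature error uniformly in the integrand and in $\tau$.

\begin{lemma}\label{lem:quad}
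On each piece,
\[
\E\sup_\tau\ \sup_{\|f\|_{C^{d+1}}\le1}\Big|\int_{\Omega_\tau}f\,d(\mu_n-\mu)\Big|\le Cn^{-1/2}.
\]
\end{lemma}
\begin{proof}
Multiply $f$ by a fixed cutoff equal to $1$ on $\Omega$, and expand it in a Fourier series on $Q$. The coefficients are bounded by the summable sequence $C(1+|\xi|)^{-d-1}$. It therefore suffices to treat one Fourier mode. After symmetrization, condition on the points and order them by time. The supremum over $\tau$ is then at most $1/n$ times the largest partial sum of $n$ unimodular numbers with independent random signs. By Doob's inequality, this largest sum has expectation at most $2\sqrt n$.
\end{proof}

\paragraph{Choice of the constants.} Take $G$ and $B$ from Proposition \ref{prop:net}, and the corresponding $\Gamma,\kappa,\eps_0$ from Appendix \ref{app:cone}. The numbers $G,\Gamma,\eps_0$ are at most $Cm^{c\beta}$, with $c$ independent of $\beta$. So for $\beta\le\alpha$ small enough and $m$ large,
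\[
G\le\Gamma\le m^{\alpha/10},\qquad\eps_0\le\eps,\qquad\delta^2\le\eps^{-1}\le\kappa^2/2 .
\]
By Lemma \ref{lem:quad}, Markov's inequality and \eqref{eq:F1}, with probability $1-O(m^{-\beta})$,
\begin{equation}\label{eq:quad2}
\sup_{\theta\in B}\sup_\tau\big|\|r_\theta\|_{n,\tau}^2-\|r_\theta\|_\tau^2\big|\le3\Gamma m^{\beta-1}\le\delta^2 .
\end{equation}
The rest of the proof is deterministic.

\paragraph{The cone condition in parameter space.} Let $\theta\in B$ satisfy $\|r\|_n>\delta$. By \eqref{eq:quad2}, Theorem \ref{thm:cone} applies to $u_\theta$. By \eqref{eq:lower}, $\|r\|_\omega^2\ge\delta^2/2$. Put $z=\theta-\theta_*$ and $e=r-Jz$. Since $J=F'[u_\theta]\partial_\theta u_\theta$,
\[
e=\big(r-F'[u_\theta](u_\theta-u_*)\big)+F'[u_\theta]\big(u_\theta-u_*-\partial_\theta u_\theta\,z\big).
\]
By \eqref{eq:netB} and \eqref{eq:F1}, the second term is pointwise at most $2\Gamma Gm^{-1/2}=o(\delta)$. For large $m$ we conclude, using also \eqref{eq:netA}, that
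\begin{equation}\label{eq:pcone}
\|e\|_\omega\le\tfrac14\|r\|_\omega,\qquad\|J\|^2\le\Lambda:=3m^{2\alpha/5}.
\end{equation}

\paragraph{Proof of (i).} For large $m$ we have $\eta\Lambda\le\frac12$. Hence
\[
|z-\eta J^*r|^2=|z|^2-2\eta\langle r-e,r\rangle_\omega+\eta^2|J^*r|^2\le|z|^2-\eta\|r\|_\omega^2\le|z|^2-\eta\delta^2/2 .
\]
The next iterate therefore lies in $B$. The number of steps taken while $\|r\|_n>\delta$ is at most $2G^2/(\eta\delta^2)\le2m^{1-4\alpha/5}\le m$.

\paragraph{Proof of (ii).} Let $p=r+Jv=\lambda(JJ^*+\lambda)^{-1}r$, so that $v=-J^*p/\lambda$. The ratio $\|p\|_\omega/\|r\|_\omega$ is continuous in $\lambda$ and tends to $1$ as $\lambda\to\infty$. As $\lambda\to0$, it tends to the relative distance of $r$ from the range of $J$, which is at most $\frac14$ by \eqref{eq:pcone}. A valid damping therefore exists. The ratio is at least $\lambda/(\Lambda+\lambda)$, so every valid damping satisfies $\lambda\le2\Lambda$.

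Since $J(z+v)=p-e$,
\[
|z+v|^2-|z|^2\le2\,(z+v)\cdot v=-\frac2\lambda\langle p-e,p\rangle_\omega\le-\frac2\lambda\cdot\frac13\Big(\frac13-\frac14\Big)\|r\|_\omega^2\le-\frac{\|r\|_\omega^2}{36\Lambda}.
\]
So the iterates stay in $B$. If $\|r\|_n^2\ge1/(10\eps)$, then $\|r\|_\omega^2\ge1/(20\eps)$ by \eqref{eq:lower}. There are at most $720\Lambda G^2\eps\le2160\,m^{8\alpha/5}$ such steps.

Now suppose that $\rho=\|r\|_n$ satisfies $\delta^2<\rho^2<1/(10\eps)$. Then $\omega\ge e^{-1/10}$, so $\|p\|_n\le\frac23e^{1/20}\rho\le0.71\rho$. For $\vartheta\in[0,1]$, the point $\theta+\vartheta v$ lies in $B$. Write $u^\vartheta$ and $r^\vartheta$ for its network and residual.

Whenever $\|r^\vartheta\|_n\le2\rho$, \eqref{eq:quad2} gives $\|r^\vartheta\|_T^2\le5\rho^2\le\kappa^2$. Lemma \ref{lem:boot} then gives $\Gamma\sup_\Omega|\Psi(u^\vartheta-u_*)|^2\le\rho/200$. This holds in particular at $\vartheta=0$, so $\Gamma|\Psi(u^\vartheta-u_\theta)|^2\le\rho/50$. By \eqref{eq:F2}, \eqref{eq:F1} and \eqref{eq:netB}, we obtain pointwise
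\[
|r^\vartheta-r-\vartheta Jv|\le\rho/50+\Gamma Gm^{-1/2}\le0.03\rho .
\]
Since $r+\vartheta Jv=(1-\vartheta)r+\vartheta p$, it follows that
\[
\|r^\vartheta\|_n\le(1.06-0.29\,\vartheta)\rho<2\rho .
\]
By continuity this bound holds for all $\vartheta\in[0,1]$. The step thus multiplies $\|r\|_n$ by at most $0.77$. After $O(\log m)$ such steps we have $\|r\|_n\le\delta$, and the total is at most $m^{2\alpha}$ for large $m$.

\paragraph{Proof of (iii).} The final iterate lies in $B$, so \eqref{eq:quad2} gives $\|r_\theta\|_T^2\le2\delta^2\le\kappa^2$. Lemma \ref{lem:boot} yields $\|A(u_\theta-u_*)\|_T\le4\delta$. By \eqref{eq:stab}, for large $m$,
\[
\sup_\Omega|\Psi(u_\theta-u_*)|\le4C_*G\,\delta^\gamma\le m^{-\gamma/2+2\alpha}.
\]
This completes the proof. \qed

\section{Proofs of Propositions \ref{prop:hadamard} and \ref{prop:ns}}\label{app:ex}

Inequality \eqref{eq:stab} is homogeneous, so we normalize $\|w\|_{C^M}=1$. Put $a=\|Aw\|_\tau$, and note that $a\le C$. Fix $\vartheta\in(0,1)$. We use the following form of Sobolev interpolation on $D$ and on $\partial D$. For given $j$ and sufficiently large $M$, functions $f$ that are bounded in $H^{M-k}$ satisfy
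\begin{equation}\label{eq:interp}
\|f\|_{H^j}\le C\|f\|_{L^2}^\vartheta .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:hadamard}]
Apply \eqref{eq:interp} at each time, and then H\"older's inequality in time. This bounds the right side of \eqref{eq:hadamard} by $Ca^\vartheta$. With $\varphi(\tau')=\|w(\tau')\|_{L^2(D)}$, we get
\begin{equation}\label{eq:l2}
\int_0^\tau\varphi^2\le Ca^{2\vartheta}.
\end{equation}
The function $\varphi$ is $C$-Lipschitz and $\varphi(0)\le Ca$. Hence, for $\tau'\le\tau$,
\[
\varphi(\tau')^3\le\varphi(0)^3+C\int_0^\tau\varphi^2\le Ca^{2\vartheta}.
\]
By \eqref{eq:interp} with $j=k+d$ and the Sobolev embedding, $\sup_{\Omega_\tau}|\Psi w|\le Ca^{2\vartheta^2/3}$. As $\vartheta<1$ is arbitrary, this proves the first claim.

For the second claim, take $\vartheta\ge1-\alpha$ and apply Theorem \ref{thm:main} with the corresponding $M$. Undoing the normalization in \eqref{eq:l2} with $\tau=T$ gives, for large $m$,
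\[
\|u_\theta-u_*\|_{L^2(\Omega)}\le C(4\delta)^\vartheta G^{1-\vartheta}\le m^{-1/2+2\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ns}]
Write $w=(h,q)$. The interior part of $Aw$ consists of
\[
f_1=\partial_\tau h+v_*\cdot\nabla h+h\cdot\nabla v_*-\nu\Delta h+\nabla q,\qquad f_2=\operatorname{div}h .
\]
Its initial part is $h(0)$. Its boundary part is $h$ if $\nu>0$ and $h\cdot\mathbf n$ if $\nu=0$.

Let $X=\sup_{\tau'\le\tau}\|h(\tau')\|_{L^2(D)}$, so $X\le C$, and take $M\ge4$. Interpolation between $L^2$ and $H^4$ gives $\|h(\tau')\|_{H^2}\le CX^{1/2}$. Integration by parts in time gives
\[
\int_0^\tau\|\partial_\tau h\|_{L^2}^2=\big[\langle h,\partial_\tau h\rangle\big]_0^\tau-\int_0^\tau\langle h,\partial_\tau^2h\rangle\le CX .
\]
The formula for $f_1$ then yields $\|\nabla q\|_{L^2((0,\tau)\times D)}\le C(a+X^{1/2})$. Let $\tilde q$ be $q$ minus its spatial mean. By the Poincar\'e and trace inequalities, the same bound holds for $\tilde q$ in $L^2((0,\tau)\times D)$ and in $L^2((0,\tau)\times\partial D)$.

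Testing $f_1$ against $h$ gives
\begin{align*}
\frac12\frac{d}{d\tau}\|h\|_{L^2}^2+\nu\|\nabla h\|_{L^2}^2={}&\int_D\big(f_1\cdot h-(h\cdot\nabla v_*)\cdot h+\tilde qf_2\big)\\
&+\int_{\partial D}\Big(\nu\,\partial_{\mathbf n}h\cdot h-\tfrac12(v_*\cdot\mathbf n)|h|^2-\tilde q\,h\cdot\mathbf n\Big).
\end{align*}
If $\nu=0$, the first two boundary terms vanish, because $v_*\cdot\mathbf n=0$. If $\nu>0$, their time integrals are at most $CaX^{1/2}$ and $Ca^2$, by the trace inequality and the $H^2$ bound. The two terms containing $\tilde q$ contribute at most $Ca(a+X^{1/2})$. Gr\"onwall's inequality gives
\[
X^2\le C\big(a^2+aX^{1/2}\big),\qquad\text{hence}\qquad X\le Ca^{2/3}.
\]
By \eqref{eq:interp} and the Sobolev embedding, $\sup_{\Omega_\tau}(|h|+|\nabla h|)\le Ca^{2\vartheta/3}$. As $\vartheta<1$ is arbitrary, the proposition follows.
\end{proof}

\end{document}
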